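\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem*{assmM}{Assumption M}
\newtheorem*{assmN}{Assumption N}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wh}{\widehat}
\newcommand{\mc}{\mathcal}
\newcommand{\CI}{\mathrm{CI}}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\Var}{\operatorname{Var}}

\title{The price of adaptation for confidence intervals\\ on a conditionally monotone dose-response curve}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study honest confidence intervals for a causal dose-response curve at a fixed dose, when the outcome is bounded and its conditional mean is monotone in the dose at each covariate value. Without covariates, a single interval is known to be nearly as short, at every monotone function, as an interval tailored to that function. We show that this fails with covariates, and we determine by how much. We first find the order of the tailored length at every distribution whose conditional outcome variance is bounded below, without positivity or smoothness. We then consider a trial with a uniformly randomized dose, and all distributions for which this order is at most $\omega\in[\sqrt{6/n},1]$. The best expected length that one interval can guarantee over them has exact order $\omega R$. Here $R=\omega^{-1/3}$ for unrestricted covariates, $R=K^{1/6}\wedge\omega^{-1/3}$ for $K$ strata, $R=\omega^{-d/(3d+6s)}$ for an outcome regression that is $s$-smooth in $d$ covariates with a regular density, and $R=(1+nr^2)^{1/4}\wedge\omega^{-1/3}$ given a worst-case black-box regression with $L_2$ error $r$. One doubly robust interval, with no bandwidth or smoothness input, attains all four bounds, up to an iterated logarithm in the last two. It extends to observational data if the propensity is estimated within a known factor and the product of the nuisance errors is negligible relative to the tailored length. Positivity is used only for the length bound in the smooth case.
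\end{abstract}

\tableofcontents

\section{Introduction}

Our goal is a confidence interval for the dose-response curve $\theta_0(a)=\EE\,\mu_0(a,L)$ at a fixed dose $a_0$. Here $\mu_0$ is the regression of an outcome $Y$ on a continuous treatment $A$ and covariates $L$. Monotonicity in the dose is attractive for this purpose because it promises adaptation: the interval should become shorter, by itself, when the curve is flatter.

Doss \cite{Dos25} pursues this idea by inverting a likelihood ratio test built from the doubly robust pseudo-outcomes of \cite{KMMS17}. He finds the limit law of the statistic for each flatness exponent and proposes one critical value for a range of exponents. That proposal rests on an ordering of the limit laws observed by Monte Carlo, and the length of the interval is not analyzed. His reference point for adaptation is a theorem of Cai, Low and Xia \cite{CLX13} on Gaussian monotone regression without covariates. Call an interval \emph{honest} if it has the nominal coverage throughout the model. Their theorem gives one honest interval whose expected length, at every monotone function, is within a constant factor of that of the best honest interval designed for that function.

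We ask what becomes of this theorem in the causal problem. The usual reason to believe that $\theta_0$ is monotone is that a larger dose harms no group of units, so we assume that $\mu_0(\cdot,l)$ is nondecreasing for each $l$. Flatness is then a property of each covariate value. A wide window of doses can be used where $\mu_0(\cdot,l)$ is flat, and a narrow one where it is steep. Methods that first average over the covariates do not use this freedom, and the loss can be in the rate. In Section~\ref{sec:examples} we give an example in which $\theta_0$ is linear and honesty under monotonicity of $\theta_0$ alone forces length $n^{-1/3}$, while our interval has length $O(n^{-1/2}\log n)$.

Our contributions are as follows; throughout, outcomes lie in $[0,1]$. First, we define an explicit benchmark $\omega_n(P)\in[n^{-1/2},1]$. It is the order of the shortest honest length at $P$, for a known propensity, whenever the conditional variance of $Y$ is bounded below (Theorem~\ref{thm:benchmark}). This requires no positivity and no regularity of the curves.

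Second, and mainly, we find the price of not knowing $P$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}). Consider a trial with a uniformly randomized dose, and let $\sqrt{6/n}\le\omega\le1$. The best expected length that an honest interval can guarantee over all $P$ with $\omega_n(P)\le\omega$ is of order $\omega R$, with $R$ given in Table~\ref{tab:price}. The upper and lower bounds match up to constants.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Setting & Structure in the covariates & Price $R$\\
\midrule
S0 & none & $\omega^{-1/3}$\\
S1 & $K$ strata & $K^{1/6}\wedge\omega^{-1/3}$\\
S2 & $\mu_0$ is $s$-H\"older in $d$ covariates, regular design & $\omega^{-d/(3d+6s)}$\\
S3 & a black-box estimate of $\mu_0$ with $L_2$ error at most $r$ & $(1+nr^2)^{1/4}\wedge\omega^{-1/3}$\\
\bottomrule
\end{tabular}
\caption{The price of adaptation. The settings are defined in Section~\ref{sec:adaptive}. In S3 the price is the worst case over estimates with the stated error.\label{tab:price}}
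\end{table}

The constant price of \cite{CLX13} corresponds to $K=1$. At the other extreme, a benchmark of order $n^{-1/2}$ guarantees only length $n^{-1/3}$, and no finite amount of smoothness in the covariates removes the polynomial loss. The structure in Table~\ref{tab:price} affects only length. Our intervals cover whether or not it is present.

Third, one doubly robust interval attains all four upper bounds without knowing $\omega$, $s$ or $r$, at the cost of a factor $\sqrt{\log(e+\log R)}$ in S2 and S3. Its coverage holds in finite samples when the propensity is known. Coverage holds asymptotically when the propensity is estimated within a known factor and the product of the two nuisance errors is $o(\omega_n)$. Positivity enters only in the length bound for S2.

We note three limitations. Our monotonicity assumption is stronger than that of \cite{Dos25}, which concerns $\theta_0$ only. Our interval is not a likelihood ratio interval, and we do not settle the ordering of limit laws suggested there. Our constants are conservative, so the results concern orders of magnitude and not practical calibration.

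Section~\ref{sec:setup} gives the setup, Section~\ref{sec:results} the procedure and theorems, and Section~\ref{sec:examples} two examples. We prove the short selection theorem in the main text and place the other proofs in the Appendices.

\subsection{Literature on adaptive inference and continuous treatment effects}

Doubly robust estimation of $\theta_0$ through pseudo-outcomes is due to \cite{KMMS17}, and its isotonic version to \cite{WGC20}. Pointwise intervals for monotone functions have been based on likelihood ratios \cite{BW01,Dos25}, block lengths \cite{DHZ21}, the bootstrap \cite{CJN23} and median unbiasedness \cite{MSK23}. These methods are justified by limit theorems under conditions on the local shape of the curve. Dose-response inference without positivity is studied under different structural assumptions in \cite{ZCG24}. Monotone response at the level of units, and the bounds it implies, go back to Manski \cite{Man97}.

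Honest intervals cannot adapt to smoothness in general \cite{Low97}. What is possible over convex classes is described by moduli of continuity \cite{CL04,AK18}. Our benchmark is the analogue for the causal model of the local modulus in \cite{CLX13}, which is the closest earlier work. Kwon and Kwon \cite{KK20} allow monotonicity in only some arguments, as we do. Their target is the regression function at one point, and they adapt over H\"older classes. Our target averages over the unrestricted arguments, and we compare with the best interval at each distribution.

Several ingredients of the proofs are borrowed. Bracketing a monotone function by one-sided averages is used in \cite{Dum03,CLX13}. Our one-sided averages are doubly robust estimators for stochastic interventions, in the sense of \cite{DvdL12}. Weighted penalized selection follows \cite{BBM99}. Hiding a subpopulation by a random construction is in the spirit of \cite{RR97}, and describing a learner only by its error follows \cite{BKW23}.

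\section{Causal notation and problem setup}\label{sec:setup}

\subsection{Notation}

We observe $n$ independent copies of $(L,A,Y)$, with $L\in\mc L\subset\RR^d$, $A\in\RR$ and $Y\in[0,1]$. The \emph{propensity} $\Pi(\cdot\mid l)$ is the conditional law of $A$ given $L=l$. All propensities are assumed to have no atoms. We write $\Pi\le\kappa\Pi'$ if this inequality between measures holds for every $l$. The empirical mean is $\PP_n$, and $\|\cdot\|_2$ is the $L_2$ norm under the law of the data. The length of an interval $\CI$ is $|\CI|$, and $x_+=\max(x,0)$. We fix $a_0\in\RR$ and a level $\alpha\in(0,1/4]$.

\subsection{Causal assumptions}

\begin{assmM}
$\EE(Y\mid A,L)=\mu_0(A,L)$, where $\mu_0:\RR\times\mc L\to[0,1]$ is measurable and nondecreasing in its first argument.
\end{assmM}

The target is $\theta_0(a_0)=\EE\,\mu_0(a_0,L)$. It is the mean of the potential outcome $Y^{a_0}$ when $Y=Y^A$ and $\EE(Y^a\mid A,L)=\mu_0(a,L)$ for all $a$. Without positivity the data need not determine $\mu_0$ everywhere, so we regard $\mu_0$ as part of the specification of a distribution $P$. Let $\mc P(\Pi)$ be the set of all $P$ that satisfy Assumption M and have propensity $\Pi$. An interval is \emph{honest over} $\mc P(\Pi)$ if it contains $\theta_0(a_0)$ with probability at least $1-\alpha$ under each such $P$.

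\subsection{Method setup}\label{sec:method}

We measure distance from $a_0$ in units of conditional probability. Let $F(\cdot\mid l)$ be the distribution function of $\Pi(\cdot\mid l)$, and put $p(l)=F(a_0\mid l)$ and
\[
Q(u,l)=\inf\{a:F(a\mid l)\ge p(l)+u\},\qquad -p(l)<u<1-p(l).
\]
For $u\ne0$ in this range let $\mu_0^\Pi(u,l)=\mu_0(Q(u,l),l)$. For the remaining positive $u$ set $\mu_0^\Pi(u,l)=1$, and for the remaining negative $u$ set $\mu_0^\Pi(u,l)=0$. Then $\mu_0^\Pi(-u,l)\le\mu_0(a_0,l)\le\mu_0^\Pi(u,l)$ for all $u>0$. For $u,h>0$ define
\begin{equation}\label{eq:D}
D(u,l)=\mu_0^\Pi(u,l)-\mu_0^\Pi(-u,l),\qquad I(h,l)=\int_0^hD(u,l)\,du,\qquad B(h,l)=\frac{I(h,l)}{h}.
\end{equation}
Both $D(\cdot,l)$ and $B(\cdot,l)$ are nondecreasing with values in $[0,1]$. On this scale, a shortage of doses near $a_0$ simply makes the curve steeper. For this reason positivity will not need separate treatment.

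A \emph{window rule} is a measurable function $h:\mc L\to(0,1]$ that is bounded away from zero. We associate with it a bias, a standard error and a maximal weight:
\begin{equation}\label{eq:bvw}
b(h)=\EE\,B(h(L),L),\qquad v(h)=\Big\{\frac1n\,\EE\frac1{h(L)}\Big\}^{1/2},\qquad w(h)=\frac1{n\inf_l h(l)}.
\end{equation}
For $t>0$ let
\begin{equation}\label{eq:ht}
h_t(l)=\max\{h\in[0,1]:I(h,l)\le t\},\qquad G(t)=\EE\{1/h_t(L)\}.
\end{equation}
The \emph{benchmark} is
\[
\omega_n=\omega_n(P)=\frac1{nt_n},\qquad\text{where } t_n \text{ solves } nt^2G(t)=1.
\]

\begin{lemma}\label{lem:omega}
Let Assumption M hold. Then $t^2G(t)$ increases continuously and strictly from $0$ to $\infty$, so $t_n$ is well defined. Moreover:
\begin{enumerate}
\item[(a)] $n^{-1/2}\le\omega_n\le1$, and $\omega_n\le\omega_m\le\sqrt{n/m}\,\omega_n$ for $m\le n$.
\item[(b)] For $t>0$ and $h\in(0,1]$, $t/h_t(l)\le B(h,l)+t/h$. Also $\omega_n\le\inf_h\{b(h)+v(h)\}\le2\omega_n$, where the infimum is over window rules.
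\item[(c)] Let $B'$ and $\omega_n'$ be computed with $\Pi'$ in place of $\Pi$, keeping $\mu_0$ and the law of $L$. If $\Pi\le\kappa\Pi'$, then $B'(h,l)\le B(\kappa h,l)$ for all $h>0$, and $\omega_n'\le(1+\sqrt\kappa)\,\omega_n$.
\end{enumerate}
\end{lemma}

\noindent The proof is in Appendix~\ref{app:benchmark}.

\section{Adaptive confidence intervals}\label{sec:results}

\subsection{The shortest length at one distribution}

\begin{theorem}\label{thm:benchmark}
Let $P\in\mc P(\Pi)$. There is an interval, depending on $P$ and honest over $\mc P(\Pi)$, with $\EE_P|\CI|\le C\omega_n(P)$, where $C$ depends only on $\alpha$. If $\Var_P(Y\mid A,L)\ge\sigma^2>0$ almost surely, then every interval that is honest over $\mc P(\Pi)$ satisfies
\[
\EE_P|\CI|\ge\sigma^2\omega_n(P)/14.
\]
\end{theorem}

\noindent The proof is in Appendix~\ref{app:benchmark}. We turn next to intervals that do not depend on $P$.

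\subsection{A doubly robust interval}\label{sec:interval}

\begin{assmN}
We have a propensity $\wh\Pi$ and a function $\wh\mu:\RR\times\mc L\to[0,1]$, not necessarily monotone. They are fixed, or are computed from separate data on which we condition. For a known $\kappa\ge1$, $\kappa^{-1}\wh\Pi\le\Pi\le\kappa\wh\Pi$.
\end{assmN}

Write $m_0=\mu_0(a_0,\cdot)$ and $\wh m=\wh\mu(a_0,\cdot)$. Let $e(l)$ be the supremum of $|\Pi(J\mid l)/\wh\Pi(J\mid l)-1|$ over intervals $J$ that have $a_0$ as an endpoint and $\wh\Pi(J\mid l)>0$. The product remainder is
\[
\eta=\EE\,\epsilon(L)\le\|\wh m-m_0\|_2\,\|e\|_2,\qquad\text{where }\epsilon=|\wh m-m_0|\,e.
\]
If the propensity is known we take $\wh\Pi=\Pi$, so that $\kappa=1$ and $\eta=0$ for any $\wh\mu$.

In Sections~\ref{sec:interval} and~\ref{sec:adaptive} and in Appendix~\ref{app:upper}, the objects $F,p,Q$ and those in \eqref{eq:D}--\eqref{eq:ht} are computed with $\wh\Pi$. We call the resulting benchmark $\omega_n^\circ$ and keep $\omega_n$ for the true one. By Lemma~\ref{lem:omega}(c), they agree within a factor $1+\sqrt\kappa$.

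Let $U=F(A\mid L)-p(L)$. Suppressing the argument $L$ of $h$, $p$ and $\wh m$, define two pseudo-outcomes
\begin{align*}
\xi^+(h)&=\wh m+h^{-1}\big\{\one(0<U\le h)(Y-\wh m)+(h-1+p)_+(1-\wh m)\big\},\\
\xi^-(h)&=\wh m+h^{-1}\big\{\one(-h\le U<0)(Y-\wh m)-(h-p)_+\,\wh m\big\}.
\end{align*}
Given $L$, the variable $U$ has a density $g\in[\kappa^{-1},\kappa]$ on $(-p,1-p)$, and $A=Q(U,L)$ almost surely. Extend $g$ by $1$ outside that interval. Then
\[
\EE\{\xi^\pm(h)\mid L\}=\wh m+\frac1h\int_0^h\{\mu_0^{\wh\Pi}(\pm u,L)-\wh m\}\,g(\pm u)\,du.
\]
Add and subtract $m_0$ in the integrand, and put $b_\pm=h^{-1}\int_0^h|\mu_0^{\wh\Pi}(\pm u,L)-m_0|\,g(\pm u)\,du\ge0$. This gives
\begin{equation}\label{eq:mean}
\big|\EE\{\xi^\pm(h)\mid L\}-(m_0\pm b_\pm)\big|\le\epsilon,\qquad \kappa^{-1}B(h,L)\le b_++b_-\le\kappa B(h,L).
\end{equation}
Thus the means of $\xi^-$ and $\xi^+$ bracket $\theta_0(a_0)$, up to $\eta$.

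We now select a window rule. A \emph{chain} is a finite set of rules that is totally ordered pointwise. A \emph{library} is a finite or countable collection of chains $\mc H_k$, with weights $\nu_k>0$ such that $\sum_k\nu_k\le1$. Put $x_k=\log\{14/(\alpha\nu_k)\}$. For $h\in\mc H_k$ let
\[
v_n(h)=\{\PP_n(1/h)/n\}^{1/2},\qquad \pen(h)=16\big\{\sqrt{2\kappa x_k}\,v_n(h)+x_kw(h)\big\}.
\]
For each chain and each integer $j$, retain only the smallest of the rules with $\pen(h)\in(2^{j-1},2^j]$, if there are any. Let $\wh h$ minimize
\[
\wh T(h)=\{\PP_n\xi^+(h)-\PP_n\xi^-(h)\}_++\pen(h)
\]
over the retained rules. A minimizer exists because only finitely many penalties lie below any given level. The interval is
\begin{equation}\label{eq:CI}
\CI=\big[\,\PP_n\xi^-(\wh h)-\wh T(\wh h),\ \ \PP_n\xi^+(\wh h)+\wh T(\wh h)\,\big],
\end{equation}
and is empty if the endpoints are reversed. The next theorem shows that the number of rules in a chain costs nothing.

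\begin{theorem}\label{thm:select}
Let Assumptions M and N hold, and fix a library. If $\eta=0$, then \eqref{eq:CI} contains $\theta_0(a_0)$ with probability at least $1-\alpha$. In general,
\[
\PP\{\theta_0(a_0)\in\CI\}\ge1-\alpha-C\eta/\omega_n-e^{-\sqrt n/8}.
\]
For every $k$ and every $h\in\mc H_k$,
\begin{equation}\label{eq:oracle}
\EE|\CI|\le C\{\eta+b(h)+\sqrt{x_k}\,v(h)+x_kw(h)\}.
\end{equation}
The constant $C$ depends only on $\kappa$.
\end{theorem}

\begin{proof}
Condition on $L_1,\dots,L_n$, which fixes the penalties and the retained rules. Let $Z^\pm(h)$ be $\PP_n\xi^\pm(h)$ minus its conditional mean. The $i$th pseudo-outcome ranges over an interval of length $1/h(L_i)$ and has variance at most $\kappa/h(L_i)$. Bernstein's inequality gives, for $y>0$,
\begin{equation}\label{eq:bern}
\PP\{|Z^\pm(h)|>\sqrt{2\kappa y}\,v_n(h)+y\,w(h)\}\le2e^{-y}.
\end{equation}
Let $T(h)=\PP_n(b_++b_-)+\pen(h)$, and let $T^*$ be its minimum over the retained rules. Call a retained rule \emph{relevant} if $\pen(h)\le2T^*$.

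List the relevant rules of chain $k$ by decreasing penalty, and let $\lambda_i=2T^*/\pen(h_i)$. Because of the thinning, $\lambda_1\ge1$ and $\lambda_i\ge2^{i-2}\ge i-1$ for $i\ge2$. Apply \eqref{eq:bern} with $y=\lambda_ix_k$. The probability that $|Z^+|$ or $|Z^-|$ exceeds $T^*/8$ for some relevant rule is at most
\[
\sum_k4\sum_ie^{-\lambda_ix_k}\le\sum_k12e^{-x_k}\le12\alpha/14.
\]
We always have $T^*\ge16\{2\log(14/\alpha)/n\}^{1/2}$. By Hoeffding's inequality, the unconditional probability that $|\PP_nm_0-\theta_0(a_0)|>T^*/4$ is therefore at most $2\alpha/14$.

Suppose that neither event occurs and that $\PP_n\epsilon\le T^*/8$. By \eqref{eq:mean}, every relevant rule satisfies
\[
|\PP_n\xi^\pm(h)-\PP_n(m_0\pm b_\pm)|\le T^*/4,\qquad|\wh T(h)-T(h)|\le T^*/2.
\]
The minimizer of $T$ is relevant, so $\pen(\wh h)\le\wh T(\wh h)\le3T^*/2$. Hence $\wh h$ is relevant too, and $\wh T(\wh h)\ge T^*/2$. It follows that
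\[
\theta_0(a_0)\le\PP_nm_0+T^*/4\le\PP_n\xi^+(\wh h)+T^*/2\le\PP_n\xi^+(\wh h)+\wh T(\wh h).
\]
The lower endpoint is treated in the same way. This proves coverage when $\eta=0$.

For general $\eta$, put $\omega=\omega_n^\circ$ and $t=1/(n\omega)$. The variable $t/h_t(L)$ lies in $[0,1]$ and has mean $\omega$. By Chernoff's bound, $\PP_n(t/h_t)\ge\omega/2$ except with probability $e^{-n\omega/8}\le e^{-\sqrt n/8}$. On that event Lemma~\ref{lem:omega}(b) gives $\omega/2\le\PP_nB(h(L),L)+v_n(h)^2/\omega$ for every rule. Thus $\PP_nB(h(L),L)+v_n(h)\ge\omega/2$, and so $T^*\ge\omega/(2\kappa)$. Markov's inequality gives $\PP\{\PP_n\epsilon>\omega/(16\kappa)\}\le16\kappa\eta/\omega$, which completes the coverage bound.

For the length, given $h\in\mc H_k$ there is a retained $h'\le h$ with $\pen(h')\le2\pen(h)$. We have $|\CI|\le3\wh T(\wh h)\le3\wh T(h')$. The conditional means of $|Z^\pm(h')|$ are at most $\sqrt\kappa\,v_n(h')\le\pen(h')/16$. By \eqref{eq:mean} and the monotonicity of $B$,
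\[
\EE\{\wh T(h')\mid L_1,\dots,L_n\}\le\kappa\,\PP_nB(h(L),L)+2\PP_n\epsilon+4\pen(h).
\]
Take expectations and use $\EE v_n(h)\le v(h)$.
\end{proof}

\subsection{An adaptive procedure}\label{sec:adaptive}

The four settings of Table~\ref{tab:price} are the following.
\begin{description}
\item[S0.] No further condition.
\item[S1.] $\mc L$ is a known set of $K$ points.
\item[S2.] $\mc L=[0,1]^d$, $s>0$ and $M\ge1$. For each $a$, the partial derivatives of $\mu_0(a,\cdot)$ of order $\lceil s\rceil-1$ are H\"older with exponent $s+1-\lceil s\rceil$ and constant $M$. The density of $L$ lies in $[1/M,M]$, and $M^{-1}\Pi_0\le\Pi\le M\Pi_0$, where $\Pi_0$ is the marginal law of $A$.
\item[S3.] $\|\wh\mu(A,L)-\mu_0(A,L)\|_2\le r$, where $0\le r\le1$.
\end{description}

We use three kinds of chain. Each is indexed by $t\in\mathbb T=\{1,\frac12,\frac14,\dots\}\cap[1/(2n),1]$.

\paragraph{The constant chain.} Its rules are $h\equiv t$.

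\paragraph{Learner chains.} Define $\wh D$, $\wh I$ and $\wh h_t$ by \eqref{eq:D} and \eqref{eq:ht}, with $\wh\mu$ in place of $\mu_0$. For $N\ge1$, the learner chain with factor $N$ consists of the rules $\wh h_t/N$.

\paragraph{Partition chains.} These use an independent pilot sample of size $n$. By Lemma~\ref{lem:omega}(a), obtaining it by halving the data changes only constants. Take a partition of $\mc L$ into $K$ cells $z$. Let $n_z$ be one plus the number of pilot units in $z$. Let $\wh\Delta_z(u)$ be their average of $\xi^+(u)-\xi^-(u)$, or zero if there are none. Set
\begin{equation}\label{eq:pilot}
\wh T_z=\min_{u\in\{1,1/2,1/4,\dots\}}\big\{\wh\Delta_z(u)_++(n_zu)^{-1/2}\big\},\qquad H_z=\frac1{n_z\wh T_z^2}.
\end{equation}
The chain consists of the rules
\begin{equation}\label{eq:cellrule}
h(l)=\max\big[\,t,\ K^{-1/3}\min\{H_z,\,Kn_zt^2\}\big],\qquad l\in z.
\end{equation}
Here $H_z$ is the window that cell $z$ would choose for its own curve. The cap $Kn_zt^2$ gives each cell a minimum share of the total variance. The factor $K^{-1/3}$ protects against biases that are too small to detect in one cell but add up across cells.

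\medskip
The \emph{default library} contains:
\begin{itemize}
\item the constant chain, with weight $1/4$;
\item the learner chains with $N=2^j$, $j\ge0$, with weights $1/\{8(j+1)^2\}$;
\item if $\mc L$ is finite, the partition into points, with weight $1/4$;
\item if $\mc L=[0,1]^d$, the partitions into cubes of side $2^{-j}$, $j\ge0$, with weights $1/\{8(j+1)^2\}$.
\end{itemize}
The coverage statements of Theorem~\ref{thm:select} apply to it, by conditioning on the pilot sample.

\begin{theorem}\label{thm:upper}
Let Assumptions M and N hold, and let $\max(\omega_n,\eta)\le\omega\le1$. Suppose that one of S0--S3 holds, and let $R$ be its entry in Table~\ref{tab:price}. With the default library,
\[
\EE|\CI|\le C\omega R\ \text{ under S0 or S1},\qquad
\EE|\CI|\le C\omega R\sqrt{\log(e+\log R)}\ \text{ under S2 or S3}.
\]
Under S2 or S3, the bound $C\omega R$ holds for a library of two chains. That library depends on $(\omega,s,d,M,\kappa)$ under S2 and on $r$ under S3. The constant $C$ depends only on $(\alpha,\kappa)$, and under S2 also on $(s,d,M)$.
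\end{theorem}

\noindent The proof is in Appendix~\ref{app:upper}.

\subsection{Lower bounds}

The factors $R$ cannot be improved, even with no confounding and a binary outcome.

\begin{theorem}\label{thm:lower}
Let $\Pi(\cdot\mid l)$ be uniform on $[a_0-\frac12,a_0+\frac12]$ for every $l$, and let $\sqrt{6/n}\le\omega\le1$. Fix one of S0--S3, with $\mc L=[0,1]^d$ except under S1, and let $R$ be its entry in Table~\ref{tab:price}. Put
\[
\wh\mu(a,l)=\tfrac12+\tfrac14\,\one\{a>a_0+3/(n\omega^2)\}.
\]
For every interval based on $n$ observations that is honest over $\mc P(\Pi)$, there is a $P\in\mc P(\Pi)$ in the chosen setting, with binary outcomes and $\frac12\le\mu_0\le\frac34$, such that
\[
\omega_n(P)\le\omega\qquad\text{and}\qquad\EE_P|\CI|\ge c\,\omega R.
\]
The interval may depend on $\omega$, $\wh\mu$ and the parameters of the setting. The constant $c>0$ is absolute, except under S2, where it depends on $(s,d)$.
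\end{theorem}

The proof, in Appendix~\ref{app:lower}, uses one construction for all four exponents. The covariate space is cut into about $R^6$ cells. A random fraction $R^{-2}$ of them receives a step of height about $\omega R^3$, very close to $a_0$. An interval that knows which cells these are can avoid the steps by using narrow windows there. An interval that does not know must pay in bias or in variance. The construction needs $\omega R^3\lesssim1$ to keep the mean bounded, $R^6\lesssim K$ under S1, $\omega R^3\lesssim R^{-6s/d}$ under S2, and $R^4\lesssim nr^2$ under S3.

\section{Examples}\label{sec:examples}

Both examples use Assumptions M and N and the default library.

\paragraph{Unknown flatness.} Suppose that near $a_0$ the propensity has a density bounded below uniformly in $l$, and that $|\theta_0(a)-\theta_0(a_0)|=O(|a-a_0|^\beta)$ for some $\beta>0$. For small $u$, the quantiles of $\wh\Pi$ satisfy $|Q(\pm u,l)-a_0|\le Cu$. A small constant window $h$ therefore has
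\[
b(h)\le\theta_0(a_0+Ch)-\theta_0(a_0-Ch)=O(h^\beta).
\]
By \eqref{eq:oracle}, $\EE|\CI|=O(\eta+n^{-\beta/(2\beta+1)})$. If $\theta_0$ is constant near $a_0$, the same argument gives $O(\eta+n^{-1/2})$. No upper bound on $\beta$ and no symmetry about $a_0$ is needed, and there is no logarithmic loss.

\paragraph{Individual thresholds.} Let $a_0=0$, let $A$ be uniform on $[-\frac12,\frac12]$ and independent of $L$, and take $\wh\Pi=\Pi$. Let $Y$ be binary with
\[
\mu_0(a,l)=\tfrac14+\tfrac12\,\one(a\ge\zeta^\top l),
\]
where $\zeta$ is unknown and $\zeta^\top L$ is uniform on $[-\frac12,\frac12]$. Then $\theta_0(a)=(1+a)/2$ for $|a|\le\frac12$.

For $n\ge4$, the rule $h(l)=\max(|\zeta^\top l|,n^{-1/2})$ has $b(h)\le n^{-1/2}$ and $v(h)^2\le(2+\log n)/n$. Hence $\omega_n\le C\sqrt{\log n/n}$. Estimate $\zeta$ by minimizing classification error on a separate sample of size $n$. For a class of VC dimension $V$ that contains the Bayes rule, with $|2\mu_0-1|\ge1/2$, the expected excess risk of this estimator is at most $CV\log n/n$ \cite{MN06}. Here $V\le d+1$, and the excess risk is twice the squared $L_2$ error of the plug-in $\wh\mu$. Theorem~\ref{thm:upper} under S3 and Jensen's inequality give
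\[
\EE|\CI|\le C\,d^{1/4}n^{-1/2}\log n.
\]
The interval is honest over all of $\mc P(\Pi)$, so its coverage does not rely on the threshold model.

For comparison, let $\delta=n^{-1/3}/4$ and add $(\delta-a/2)_+\one(a\ge0)$ to $\mu_0$. The curve $\theta_0$ remains monotone, its value at $0$ moves by $\delta$, and the chi-square divergence per observation is at most $4\delta^3$. The two-point argument of Appendix~\ref{app:benchmark} now shows that every interval that is honest under monotonicity of $\theta_0$ alone has expected length at least $n^{-1/3}/28$ in this example.

\appendix
\section*{Appendices}

\section{Proofs for the benchmark}\label{app:benchmark}

\begin{proof}[Proof of Lemma~\ref{lem:omega}]
Since $I(\cdot,l)$ is convex and nondecreasing with $0\le I(h,l)\le h$, the map $t\mapsto h_t(l)$ is concave and nondecreasing, and $t\wedge1\le h_t\le1$. Hence $G$ is nonincreasing and $tG(t)$ is nondecreasing. These two facts make $G$ continuous and $t^2G(t)$ strictly increasing. The bounds $1\le G(t)\le1/(t\wedge1)$ give its limits.

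(a) We have $t_n\le n^{-1/2}$ and
\[
\omega_n=t_nG(t_n)=\sqrt{G(t_n)/n}.
\]
The claims follow from the bounds on $G$, the two monotonicity properties, and $t_m\ge t_n$.

(b) If $h\le h_t$, then $t/h_t\le t/h$. Otherwise $h_t<1$, so $I(h_t,l)=t$ and $t/h_t=B(h_t,l)\le B(h,l)$. Taking expectations at $t=t_n$ gives $\omega_n\le b(h)+v(h)^2/\omega_n$ for every rule, which implies $\omega_n\le b(h)+v(h)$. The rule $h_{t_n}$ has $b\le\omega_n$ and $v=\omega_n$.

(c) Fix $l$ and $u>0$. If $\kappa u\ge1-p$, then $\mu_0^\Pi(\kappa u)=1$. Otherwise $u<1-p'$ and $\Pi'\{(a_0,Q(\kappa u)]\}\ge u$, so $Q'(u)\le Q(\kappa u)$. In both cases $\mu_0^{\Pi'}(u)\le\mu_0^\Pi(\kappa u)$.

Likewise, if $\kappa u\ge p$, then $\mu_0^\Pi(-\kappa u)=0$. Otherwise $u<p'$ and $\Pi\{(Q'(-u),a_0]\}\le\kappa u$, so $Q(-\kappa u)\le Q'(-u)$. Thus $D'(u,l)\le D(\kappa u,l)$, and $B'(h,l)\le B(\kappa h,l)$. Finally, apply (b) under $\Pi'$ to the rule $h_{t_n}/\kappa$.
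\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:benchmark}]
Write $t=t_n$ and $h^*=h_t$. For the upper bound, apply Theorem~\ref{thm:select} with $\wh\Pi=\Pi$, $\wh\mu\equiv1/2$ and the single rule $h^*$. Each of $b(h^*)$, $v(h^*)$ and $w(h^*)$ is at most $\omega_n$.

For the lower bound let $\delta(l)=t/h^*(l)\le1$, so that $\EE\,\delta(L)=\omega_n$. We have $D(h^*(l),l)\ge\delta(l)$: if $h^*<1$ then $B(h^*,l)=\delta$, and $D(1,l)=1$. Hence the sets
\[
S_+=\{l:\mu_0^\Pi(h^*,l)-\mu_0(a_0,l)\ge\delta/2\},\qquad S_-=\{l:\mu_0(a_0,l)-\mu_0^\Pi(-h^*,l)\ge\delta/2\}
\]
cover $\mc L$. Suppose that $\EE(\delta\one_{S_+})\ge\omega_n/2$. The other case is the mirror image, with $\mu_0$ lowered on $a\le a_0$.

For $l\in S_+$ and $a\ge a_0$ put
\[
\mu_1(a,l)=\max\{\mu_0(a,l),\ \mu_0(a_0,l)+\sigma^2\delta(l)\},
\]
and put $\mu_1=\mu_0$ elsewhere. This function is nondecreasing in $a$. It is at most $1$ because $\sigma^2\le1/4$. It raises the target by at least $\sigma^2\omega_n/2$.

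The difference $f=\mu_1-\mu_0$ lies in $[0,\sigma^2\delta]$. Almost surely it vanishes unless $0\le F(A\mid L)-p(L)<h^*(L)$. Therefore
\[
\EE f(A,L)^2\le\sigma^4\,\EE(\delta^2h^*)=\sigma^4t^2G(t)=\sigma^4/n.
\]
Let $P_1$ have density $1+f\,(Y-\mu_0)/\Var_P(Y\mid A,L)$ with respect to $P$. This density is nonnegative, preserves the law of $(L,A)$, and gives regression function $\mu_1$. So $P_1\in\mc P(\Pi)$ and $\chi^2(P_1,P)\le\sigma^2/n$.

The Kullback--Leibler divergence between the $n$-fold products is then at most $1/4$. By Pinsker's inequality their total variation distance is at most $8^{-1/2}$. Under $P$, an honest interval contains both target values with probability at least $1-2\alpha-8^{-1/2}>1/7$. This proves the bound.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Replacing $\omega$ by $\min\{1,(1+\sqrt\kappa)\omega\}$ changes only constants, so we assume that $\omega\ge\omega_n^\circ$. Put $t=1/(n\omega)\in[n^{-1},n^{-1/2}]$ and $h^*=h_t$. Then $nt^2G(t)\le1$, and so
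\begin{equation}\label{eq:star}
h^*\ge t,\qquad I(h^*(l),l)\le t,\qquad\EE(1/h^*)\le n\omega^2,\qquad b(h^*)\le t\,\EE(1/h^*)\le\omega.
\end{equation}
For each kind of chain we exhibit a rule to insert in \eqref{eq:oracle}. The set $\{h\le h^*\}$ contributes at most $\omega$ to $b(h)$, so only $\{h>h^*\}$ needs attention.

\subsection{The constant chain}

Choose $h\in\mathbb T$ with $\frac12<n\omega^{4/3}h\le1$. Since $B\le1$,
\[
b(h)\le\omega+\PP(h^*<h)\le\omega+h\,n\omega^2\le2\omega^{2/3}.
\]
Also $v(h)\le\sqrt2\,\omega^{2/3}$ and $w(h)\le2\omega^{4/3}$. Hence $\EE|\CI|\le C\omega^{2/3}$. This proves the result under S0, and under S1 or S3 whenever $R=\omega^{-1/3}$.

\subsection{Learner chains}

Assume S3 and let $V=1+nr^2\le2n$. Choose powers of two $N\ge1$ and $\tau$ with
\[
\sqrt V/2<N\le\sqrt V,\qquad2\sqrt V\,t\le\tau<4\sqrt V\,t,
\]
and take $h=\wh h_\tau/N$. This rule is in the chain even if $\tau>1$, since then $\wh h_\tau=\wh h_1\equiv1$.

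Let $\rho(l)^2=\int_0^1(\wh D-D)^2(u,l)\,du$. The extensions of $\wh\mu$ and $\mu_0$ agree outside $(-p,1-p)$, and $g\ge1/\kappa$ inside it. Together with the Cauchy--Schwarz inequality, this gives
\[
\EE\rho^2\le2\kappa r^2,\qquad|\wh I(u,l)-I(u,l)|\le\rho(l)\sqrt u\quad(0<u\le1).
\]

\emph{Standard error.} If $\wh h_\tau<h^*$, then $\wh I(\wh h_\tau,l)=\tau$ and $I(\wh h_\tau,l)\le t$. Hence $\rho\,\wh h_\tau^{1/2}\ge\tau-t\ge\sqrt V\,t$. In all cases, then, $1/\wh h_\tau\le1/h^*+\rho^2/(Vt^2)$, and
\[
v(h)^2\le N(1+2\kappa)\,\omega^2.
\]
Since $\sqrt V\,t\le\sqrt2$, we also have $\wh h_\tau\ge\tau\wedge1\ge\sqrt{V/2}\,t$. Thus $w(h)\le\sqrt2\,\omega$.

\emph{Bias.} If $h>h^*$, then $\wh h_\tau>Nh^*$, and
\[
B(h,l)\le B(\wh h_\tau,l)\le\frac\tau{\wh h_\tau}+\frac\rho{\wh h_\tau^{1/2}}\le\frac\tau{Nh^*}+\frac\rho{\sqrt{Nh^*}}.
\]
By \eqref{eq:star} and the Cauchy--Schwarz inequality,
\[
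b(h)\le\omega\big(1+4\sqrt V/N+\sqrt{2\kappa V/N}\big).
\]
We have shown that
\begin{equation}\label{eq:learner}
b(h)+v(h)\le C\omega V^{1/4},\qquad w(h)\le2\omega.
\end{equation}

\subsection{Partition chains}

For a cell $z$ of probability $p_z>0$, let $B_z(u)$, $\beta_z$, $G_z$ and $\eta_z$ be the conditional means, given $L\in z$, of $B(u,L)$, $B(h^*(L),L)$, $1/h^*(L)$ and $\epsilon(L)$. Put $N=K^{1/3}$.

\paragraph{Step 1: comparing a unit with its cell.} We show that, for a suitable partition and a number $\gamma\ge0$,
\begin{align}
&B(u/N,l)\le CB_z(u)+\gamma\quad\text{for all } u\in(0,1] \text{ and } l\in z,\label{eq:H1}\\
&B_z(u_z)\le2\beta_z+\gamma\quad\text{for some } u_z\in\{1,\tfrac12,\tfrac14,\dots\}\text{ with }1/u_z\le CG_z.\label{eq:H2}
\end{align}
In addition, either $\gamma=0$ or
\begin{equation}\label{eq:H3}
\gamma\le C\min(1,\omega\sqrt K),\qquad\max_zp_z\le C/K,\qquad K\le Cn.
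\end{equation}
Under S1, with the partition into points, this holds with $\gamma=0$ and $u_z\in(h^*(z)/2,h^*(z)]$.

Under S2 put $\Lambda=\kappa M$, and use cubes of side $2^{-j}$, where $j\ge0$ is the smallest integer with
\[
K=2^{jd}\ge\max\{\Lambda^6,\ \omega^{-2d/(d+2s)}\}.
\]
Then $N\ge\Lambda^2$, $K^{-s/d}\le\omega\sqrt K$ and $K\le CR^6\le Cn$. Let $D^0$ and $B^0$ be computed with $\Pi_0$. By Lemma~\ref{lem:omega}(c),
\begin{equation}\label{eq:compare}
B^0(u/\Lambda,l)\le B(u,l)\le B^0(\Lambda u,l).
\end{equation}

The quantiles of $\Pi_0$ do not depend on $l$. So on each cube, the nonnegative function $D^0(u,\cdot)$ is within $CK^{-s/d}$ of a polynomial of degree less than $s$. On a cube, the supremum norm of such a polynomial is at most a constant times its mean absolute value, by rescaling and equivalence of norms. Use the bounds on the density of $L$ and average over $u$. This gives a constant $\lambda\ge1$ and a number $\gamma=CK^{-s/d}$ with
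\begin{equation}\label{eq:harnack}
B^0(u,l)\le\lambda B^0_z(u)+\gamma\qquad(u>0,\ l\in z).
\end{equation}
Now \eqref{eq:H3} is immediate, and \eqref{eq:H1} follows from \eqref{eq:compare}, \eqref{eq:harnack} and $N\ge\Lambda^2$.

For \eqref{eq:H2}, let $u=1/(2\lambda\Lambda G_z)$. Where $h^*\ge\Lambda u$ we have $B^0(u,l)\le B(h^*,l)$. The rest of the cell has conditional probability at most $1/(2\lambda)$, by Markov's inequality, and there we use \eqref{eq:harnack}. Hence
\[
B^0_z(u)\le\beta_z+\tfrac12B^0_z(u)+\tfrac12\gamma.
\]
So $B_z(u/\Lambda)\le B_z^0(u)\le2\beta_z+\gamma$. Round $u/\Lambda$ down to a power of two to get $u_z$.

\paragraph{Step 2: the pilot estimates.} From here on, expectations are over the pilot sample and an independent $L$, and $z$ denotes the cell of $L$ where appropriate. Take the rule \eqref{eq:cellrule} with its index equal to the $\tau\in\mathbb T$ that satisfies $t/2<\tau\le t$. Then $w(h)\le2\omega$.

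Let $\Delta_z(u)=\EE\{\xi^+(u)-\xi^-(u)\mid L\in z\}$ and $Z_z(u)=\wh\Delta_z(u)-\Delta_z(u)$. We have $|\xi^+(u)-\xi^-(u)|\le1+u^{-1}\one(|U|\le u)$, so the conditional second moment of this difference is at most $6\kappa/u$. With \eqref{eq:mean}, this gives
\begin{equation}\label{eq:pilotbounds}
\kappa^{-1}B_z(u)-2\eta_z\le\Delta_z(u)\le\kappa B_z(u)+2\eta_z,\qquad\EE\{Z_z(u)^2\mid n_z\}\le\frac{12\kappa}{n_zu}.
\end{equation}
The last bound also holds for an empty cell, where $n_z=1$ and $Z_z=-\Delta_z$.

\paragraph{Step 3: standard error.} Evaluate the criterion in \eqref{eq:pilot} at $u_z$. By \eqref{eq:H2} and \eqref{eq:pilotbounds},
\[
\EE(1/H_z)=\EE(n_z\wh T_z^2)\le C\{(np_z+1)(\beta_z+\eta_z+\gamma)^2+G_z\}.
\]
We have $\sum_zp_z(\beta_z+\eta_z)\le2\omega$ and $\sum_zp_zG_z\le n\omega^2$. The quantities $\beta_z$, $\eta_z$ and $\gamma$ are bounded by constants, and $\gamma^2\sum_zp_z^2\le C\omega^2$ by \eqref{eq:H3}. Since $n\omega^2\ge1$, it follows that
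\[
\sum_zp_z\,\EE(1/H_z)\le Cn\omega^2.
\]
Next, $n_z-1$ is binomial, so $\EE(1/n_z)\le1/(np_z)$ and
\[
\sum_zp_z\,\EE\frac1{Kn_z\tau^2}\le\frac1{n\tau^2}\le4n\omega^2.
\]
Because $1/h\le N/H_z+N/(Kn_z\tau^2)$, we obtain $\EE\,v(h)^2\le CN\omega^2$.

\paragraph{Step 4: bias.} Let $\wh u_z$ attain the minimum in \eqref{eq:pilot}, so that $H_z\le\wh u_z$. Let $\mc E=\{h(L)>h^*(L)\}$. Since $h^*\ge\tau$, on $\mc E$ we have
\begin{equation}\label{eq:onE}
h\le\wh u_z/N,\qquad\wh u_z\ge H_z>Nh^*,\qquad\frac{Kn_zt^2}{Nh^*}>1.
\end{equation}
By \eqref{eq:H1} and \eqref{eq:pilotbounds}, on $\mc E$,
\[
B(h,L)\le C\{\wh T_z+|Z_z(\wh u_z)|+\eta_z\}+\gamma.
\]
By the middle part of \eqref{eq:onE}, on $\mc E$,
\[
\wh T_z+|Z_z(\wh u_z)|\le(Nn_zh^*)^{-1/2}+\sum_{i\ge0:\ 2^{-i}>Nh^*}|Z_z(2^{-i})|.
\]
Given $(L,n_z)$, the right side has mean at most $C(Nn_zh^*)^{-1/2}$, by \eqref{eq:pilotbounds} and a geometric sum. The last part of \eqref{eq:onE} gives $\one_{\mc E}\le\{Kn_zt^2/(Nh^*)\}^{1/2}$, a function of $(L,n_z)$. In the product of these two bounds the count $n_z$ cancels, and
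\[
\EE\big[\one_{\mc E}\{\wh T_z+|Z_z(\wh u_z)|\}\big]\le C\frac{\sqrt K}N\,t\,\EE\frac1{h^*}\le C\frac{\sqrt K}N\,\omega.
\]
If $\gamma>0$, then \eqref{eq:onE} and \eqref{eq:H3} also give
\[
\gamma\,\PP(\mc E)\le\gamma\,\frac{Kt^2}N\big(n\max_zp_z+1\big)\,\EE\frac1{h^*}\le\frac{C\gamma}N\le C\frac{\sqrt K}N\,\omega.
\]
The term $\eta_z$ contributes at most $C\eta\le C\omega$. Since $\sqrt K/N=\sqrt N=K^{1/6}$, we have shown that
\begin{equation}\label{eq:partition}
\EE\{b(h)+v(h)\}\le C\omega K^{1/6},\qquad w(h)\le2\omega.
\end{equation}

\subsection{Conclusion}

In the cases not covered by the constant chain, insert \eqref{eq:learner} or \eqref{eq:partition} in \eqref{eq:oracle}, conditioning first on the pilot sample. If the chain used has $x_k=x$, then
\[
\EE|\CI|\le C\omega(\sqrt x\,R+x).
\]
Under S1, $x$ is a constant. Under S2 or S3, the index of the chain satisfies $j\le C(1+\log R)$. In the default library, therefore, $x\le C\log(e+\log R)$, and in particular $\sqrt x\le CR$. This gives the stated bounds. If the library consists of that chain and the constant chain, each with weight $1/2$, then $x$ is a constant. \qed

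\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Take $a_0=0$, $H=3/(n\omega^2)\le1/2$ and $k=\lfloor R\rfloor\ge R/2$. In every setting $\omega k^3\le1$. All outcomes below are binary.

\paragraph{The case $k\le3$.} Let $L$ be uniform and $\mu_0=\wh\mu$. This $P$ belongs to the chosen setting. The rule $h\equiv H$ has no bias, so $\omega_n\le\omega$ by Lemma~\ref{lem:omega}(b). Since $D(u,l)\ge1/4$ for $u>H$, we have $h_t\le H+4t$. The equation defining $t_n$ then gives $3(\omega_n/\omega)^2+4\omega_n\ge1$, so $\omega_n\ge\omega/5$. Theorem~\ref{thm:benchmark}, with $\sigma^2=3/16$, proves the claim.

\paragraph{The construction for $k\ge4$.} Under S1, let $L$ be uniform on $K'=k^6\le K$ points. Call each point a cell, and let $\varphi_z$ be its indicator. In the other settings let $L$ be uniform on $[0,1]^d$, divided into $K'=m^d\ge k^6$ equal cubes, where $m=\lceil k^{6/d}\rceil$. Let $\varphi_z$ be the rescaling to cube $z$ of a fixed $C^\infty$ function with values in $[0,1]$, compact support in $(0,1)^d$ and integral at least $1/2$.

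Put $q=k^{-2}$ and $\delta=c_0\omega k^3$, where $c_0=1/32$ except under S2, where it may be smaller. For a set $J$ of cells let $\varphi_J=\sum_{z\in J}\varphi_z$, and define
\begin{align*}
\mu_J^0(a,l)&=\wh\mu(a,l)+\delta\varphi_J(l)\,\one(qH<a\le H),\\
\mu_J^1(a,l)&=\wh\mu(a,l)+\delta\varphi_J(l)\,\one(0\le a\le H).
\end{align*}
Since $\delta\le1/4$, both functions are nondecreasing in $a$ with values in $[\frac12,\frac34]$. Let $P_J^0,P_J^1\in\mc P(\Pi)$ be the corresponding distributions.

Include each cell in $J$ independently with probability $q$. Call $J$ \emph{typical} if $qK'/2\le|J|\le2qK'$. By Chebyshev's inequality, $J$ fails to be typical with probability at most $4/(qK')\le1/64$.

For typical $J$, consider the rule equal to $qH$ on the cells of $J$ and to $H$ elsewhere. Under $P_J^0$ it has $b=0$ and $v^2\le3/(nH)=\omega^2$. Hence $\omega_n(P_J^0)\le\omega$. The distribution $P_J^0$ also belongs to the chosen setting. This is clear under S0 and S1. Under S2, the H\"older constant of $\delta\varphi_J$ is at most
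\[
C_{s,d}\,\delta m^s\le C_{s,d}\,2^sc_0\,\omega k^{3+6s/d}\le C_{s,d}\,2^sc_0,
\]
which is at most $1$ if $c_0$ is small enough. Under S3 we have $nr^2\ge k^4-1$, so
\[
\|\mu_J^0-\wh\mu\|_2^2\le2q\delta^2H=6c_0^2k^4/n\le r^2.
\]

\paragraph{The two mixtures are close.} Let $\bar P^0$ and $\bar P^1$ be the laws of the sample, averaged over $J$. They give the same law to $(L_i,A_i)_{i\le n}$. Given these variables, the cells are independent under both.

In a cell $z$, only the outcomes with $A_i\in[0,H]$ have a law that depends on $J$. Let $n_1$ and $n_2$ count the units of the cell with $A_i\in[0,qH]$ and $A_i\in(qH,H]$. Let $X_1$ and $X_2$ be the products of $1+2\delta\varphi_z(L_i)(2Y_i-1)$ over these two groups. Relative to independent fair coins, the outcomes of the two groups have density $1-q+qX_2$ under $\bar P^0$, and $1-q+qX_1X_2$ under $\bar P^1$.

Under fair coins, $X_1$ and $X_2$ are independent with mean one. Their second moments are at most $y^{n_1}$ and $y^{n_2}$, where $y=1+4\delta^2$. The conditional chi-square divergence in the cell is therefore at most
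\[
\frac{q^2}{1-q}\,y^{n_2}(y^{n_1}-1).
\]
Averaging over the doses and covariates,
\[
\EE\{y^{n_2}(y^{n_1}-1)\}=\Big(1+\frac{4\delta^2H}{K'}\Big)^n-\Big(1+\frac{4\delta^2(1-q)H}{K'}\Big)^n\le\frac{4n\delta^2qH}{K'}\,e^{4n\delta^2H/K'}.
\]
Now $4n\delta^2H=12c_0^2k^6$, $q^3k^6=1$ and $K'\ge k^6$. Bound each conditional Kullback--Leibler divergence by the chi-square divergence and sum over the cells. This gives
\[
\mathrm{KL}(\bar P^1,\bar P^0)\le\frac{12c_0^2\,e^{12c_0^2}}{1-q}<0.013.
\]
By Pinsker's inequality, the total variation distance is less than $0.09$.

\paragraph{Conclusion.} The target equals $1/2$ under every $P_J^0$. Under $P_J^1$ with $J$ typical, it is at least $1/2+q\delta/4$. So an honest interval contains a point of $[1/2+q\delta/4,\infty)$ with $\bar P^1$-probability at least $3/4-1/64$. Its $\bar P^0$-probability of doing so is smaller by at most $0.09$.

Draw $J$ and then the sample from $P_J^0$. With probability at least $1/2-2/64-0.09>1/3$, the interval contains such a point, it contains $1/2$, and $J$ is typical. Hence for some typical $J$,
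\[
\EE_{P_J^0}|\CI|\ge\frac{q\delta}{12}=\frac{c_0\,\omega k}{12}\ge\frac{c_0\,\omega R}{24}.
\]
This completes the proof. \qed

\begin{thebibliography}{KMMS17}

\bibitem[AK18]{AK18} T.~B. Armstrong and M.~Koles\'ar. Optimal inference in a class of regression models. \emph{Econometrica}, 86:655--683, 2018.

\bibitem[BBM99]{BBM99} A.~Barron, L.~Birg\'e and P.~Massart. Risk bounds for model selection via penalization. \emph{Probab. Theory Related Fields}, 113:301--413, 1999.

\bibitem[BKW23]{BKW23} S.~Balakrishnan, E.~H. Kennedy and L.~Wasserman. The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116, 2023.

\bibitem[BW01]{BW01} M.~Banerjee and J.~A. Wellner. Likelihood ratio tests for monotone functions. \emph{Ann. Statist.}, 29:1699--1731, 2001.

\bibitem[CJN23]{CJN23} M.~D. Cattaneo, M.~Jansson and K.~Nagasawa. Bootstrap-assisted inference for generalized Grenander-type estimators. arXiv:2303.13598, 2023.

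\bibitem[CL04]{CL04} T.~T. Cai and M.~G. Low. An adaptation theory for nonparametric confidence intervals. \emph{Ann. Statist.}, 32:1805--1840, 2004.

\bibitem[CLX13]{CLX13} T.~T. Cai, M.~G. Low and Y.~Xia. Adaptive confidence intervals for regression functions under shape constraints. \emph{Ann. Statist.}, 41:722--750, 2013.

\bibitem[DHZ21]{DHZ21} H.~Deng, Q.~Han and C.-H. Zhang. Confidence intervals for multiple isotonic regression and other monotone models. \emph{Ann. Statist.}, 49:2021--2052, 2021.

\bibitem[Dos25]{Dos25} C.~R. Doss. Doubly robust pointwise confidence intervals for a monotonic continuous treatment effect curve. arXiv:2508.08415, 2025.

\bibitem[D\"um03]{Dum03} L.~D\"umbgen. Optimal confidence bands for shape-restricted curves. \emph{Bernoulli}, 9:423--449, 2003.

\bibitem[DvdL12]{DvdL12} I.~D\'iaz Mu\~noz and M.~van der Laan. Population intervention causal effects based on stochastic interventions. \emph{Biometrics}, 68:541--549, 2012.

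\bibitem[KK20]{KK20} K.~Kwon and S.~Kwon. Adaptive inference in multivariate nonparametric regression models under monotonicity. arXiv:2011.14219, 2020.

\bibitem[KMMS17]{KMMS17} E.~H. Kennedy, Z.~Ma, M.~D. McHugh and D.~S. Small. Non-parametric methods for doubly robust estimation of continuous treatment effects. \emph{J. R. Stat. Soc. Ser. B}, 79:1229--1245, 2017.

\bibitem[Low97]{Low97} M.~G. Low. On nonparametric confidence intervals. \emph{Ann. Statist.}, 25:2547--2554, 1997.

\bibitem[Man97]{Man97} C.~F. Manski. Monotone treatment response. \emph{Econometrica}, 65:1311--1334, 1997.

\bibitem[MN06]{MN06} P.~Massart and \'E.~N\'ed\'elec. Risk bounds for statistical learning. \emph{Ann. Statist.}, 34:2326--2366, 2006.

\bibitem[MSK23]{MSK23} S.~Mallick, S.~Sarkar and A.~K. Kuchibhotla. Generalized asymptotic limit theory and inference for isotonic regression. arXiv:2310.20058, 2023.

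\bibitem[RR97]{RR97} J.~M. Robins and Y.~Ritov. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \emph{Stat. Med.}, 16:285--319, 1997.

\bibitem[WGC20]{WGC20} T.~Westling, P.~Gilbert and M.~Carone. Causal isotonic regression. \emph{J. R. Stat. Soc. Ser. B}, 82:719--747, 2020.

\bibitem[ZCG24]{ZCG24} Y.~Zhang, Y.-C. Chen and A.~Giessing. Nonparametric inference on dose-response curves under positivity violations via integrated derivative effects. arXiv:2405.09003, 2024.

\end{thebibliography}
\end{document}
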